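\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\osc}{\mathop{\rm osc}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Quantum Monte Carlo dynamics between opposite boundary slices: ground states of ferromagnets in arbitrary fields in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the single-spin-flip Glauber dynamics of the Suzuki--Trotter representation of a transverse-field Ising ferromagnet, on an arbitrary graph and in longitudinal fields of arbitrary signs. More generally, the classical energy may be any submodular function. We fix the first Trotter slice up and the last one down, in place of the usual periodic boundary condition. We prove that the dynamics then mixes in polynomial time from every initial state, provided that the Trotter step is at most $1/(8NW)$, where $N$ is the number of spins and $W$ is the total energy scale. No assumption on a spectral gap or on the absence of phase transitions is needed. As a consequence, a classical randomized algorithm finds the ground-state energy to accuracy $\delta$ in time polynomial in $N$ and $W/\delta$. The ground state can also be sampled, at a cost polynomial in the inverse gap of the target Hamiltonian alone. For Bayesian image restoration with Gaussian noise we show that this gap is at least inverse polynomial with high probability. Hence the zero-temperature quantum estimate of all pixels is obtained exactly, with high probability and in polynomial time, for every ferromagnetic prior with polynomially bounded parameters.
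\end{abstract}

\section{Introduction}

Bayesian image restoration with a Markov random field prior leads to a ferromagnet in a site-dependent field \cite{Geman,NW}. The couplings express the smoothness of the image. The field is the degraded image, so it takes both signs. The configuration of lowest energy is found by a minimum cut \cite{Greig}, but estimates based on averages are harder to obtain. Markov chain Monte Carlo dynamics can be held for an exponentially long time in a metastable state. Approximating the partition function in mixed fields is equivalent to the counting problem \#BIS \cite{GJ}, for which the fastest published algorithm we know of takes time $\exp(\widetilde O(n^{1/3}))$ on $n$ variables \cite{LiuYin}.

Thermal fluctuations can be replaced by quantum ones, as in quantum annealing \cite{KN}. One adds a transverse field, works at zero temperature, and estimates each pixel by the sign of its ground-state magnetization \cite{Inoue2001}. On a classical computer this is done by the quantum Monte Carlo method, which turns the quantum system into a stack of coupled classical slices \cite{Suzuki}. Inoue \cite{Inoue2010} asked how the Glauber dynamics of this stack carries out the computation. For infinite-range models he derived flow equations for the order parameters under the static approximation, in which all slices have the same magnetization. The approximation rests on the symmetry of the periodic boundary condition. Such flows were developed further in \cite{Arai,Coolen}. They leave open whether the dynamics reaches the true ground state in a reasonable time, and what happens on a general graph.

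The known results on this question are of three kinds.
\begin{itemize}
\item When the longitudinal fields vanish or have a common sign, the Trotter model falls under the algorithm of Jerrum and Sinclair \cite{JS}, which works in a different representation. This gives the ground-state energy of such ferromagnets in polynomial time \cite{Bravyi}; see \cite{BG} for XY ferromagnets. The reduction fails in mixed fields. If couplings of both signs are allowed, the problem becomes StoqMA-complete \cite{BH}.
\item Fast convergence of the path-integral dynamics itself has been proved for special systems. These include trees in a suitable regime \cite{MW}, chains at moderate temperatures \cite{CH1D}, and the spike cost function when the annealing gap is polynomial \cite{CH,Berg}.
\item Tunnelling barriers slow the dynamics down. For ferromagnets, simulations and instanton calculations give an escape time proportional to the inverse square of the tunnelling splitting for periodic paths \cite{Isakov,Jiang}. Simulations give the inverse first power for paths with free ends \cite{Isakov}. Both times are exponential in the number of spins.
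\end{itemize}

In this paper we give up the static picture on purpose. We fix the first slice up and the last slice down, so that every path contains a domain wall in imaginary time. Theorem~\ref{th:mix} shows that, for a sufficiently small but inverse polynomial Trotter step, the ordinary Glauber dynamics then mixes in polynomial time. This holds for every ferromagnet in every field, including the ordered phase and first-order transition points. Theorem~\ref{th:ground} deduces a polynomial algorithm for the ground-state energy, with no gap assumption. It also gives a sampler for the ground state, which needs a gap at the target Hamiltonian but none along an annealing path. Theorem~\ref{th:image} solves the zero-temperature restoration problem of \cite{Inoue2010} on every graph, for Gaussian noise. To our knowledge no polynomial algorithm for these tasks was known in mixed fields.

Several ideas come from elsewhere. Pinning the ends of a chain of coupled copies to remove metastability, and comparing a profile with its own translate, is the mechanism of threshold saturation in spatially coupled codes and mean-field models \cite{KRU,HMU}. Translation of a path is the basic move of reptation Monte Carlo \cite{BM}; here it appears only in the proof. Releasing the spins in stages is a simple form of censoring \cite{PW}. The new step is to show that translation, combined with the FKG inequality, controls the exact finite-size stochastic dynamics.

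Section 2 defines the dynamics, proves the mixing bound and derives the ground-state algorithms. Section 3 treats image restoration. Section 4 discusses the limits of the results. An estimate on the spectral gap is proved in the appendix.

\section{The model system and formulation}

Let $\Omega=\{-1,+1\}^N$, ordered coordinatewise, with largest element $\up$ and smallest element $\dn$. We consider
\begin{equation}\label{eq:H}
H=V(\sigma_1^z,\dots,\sigma_N^z)-\sum_{i=1}^N\Gamma_i\sigma_i^x,\qquad \Gamma_i>0 .
\end{equation}
Throughout, the classical energy $V$ is \emph{submodular}:
\begin{equation}\label{eq:sub}
V(\bs\vee\bs')+V(\bs\wedge\bs')\le V(\bs)+V(\bs')\qquad(\bs,\bs'\in\Omega).
\end{equation}
The main example is
\begin{equation}\label{eq:ising}
V(\bs)=\mbox{const}-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i,\qquad J_{ij}\ge0,\quad h_i\in\mathbb R .
\end{equation}
Antiferromagnets on bipartite graphs in arbitrary fields are included, by reversing one sublattice. After adding a constant to $V$, we assume that a number $W$ is given with
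\begin{equation}\label{eq:W}
0\le V\le W-\sum_i\Gamma_i .
\end{equation}
For (\ref{eq:ising}) one can take $W=2\sum_{i<j}J_{ij}+2\sum_i|h_i|+\sum_i\Gamma_i$. Note that $\|H\|\le W$. By the Perron--Frobenius theorem the lowest eigenvalue $E_0$ is simple and has a positive unit eigenvector $\psi_0$. We write $\Delta>0$ for the gap above $E_0$.

\subsection{The Glauber dynamics between opposite boundary slices}

Fix a Trotter step $\varepsilon>0$. A \emph{path} of length $M$ is a sequence $X=(\bs_1,\dots,\bs_M)$ of slices $\bs_k=(\sigma_1(k),\dots,\sigma_N(k))\in\Omega$. It is completed by the fixed slices
\[
\bs_0=\up,\qquad \bs_{M+1}=\dn .
\]
A \emph{kink} is a pair $(i,k)$ with $0\le k\le M$ and $\sigma_i(k)\ne\sigma_i(k+1)$. We write $n(X)$ for the number of kinks. Put $B_i=\frac12\log\coth(\varepsilon\Gamma_i)$ and $\theta_i=e^{-2B_i}=\tanh(\varepsilon\Gamma_i)$. The Suzuki--Trotter weight and the corresponding probability measure are
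\begin{equation}\label{eq:weight}
q(X)=\prod_{k=1}^M e^{-\varepsilon V(\bs_k)}\prod_{{\rm kinks}\ (i,k)}\theta_i,
\qquad Z_M=\sum_Xq(X),\qquad \pi_M(X)=\frac{q(X)}{Z_M}.
\end{equation}
The local field on the spin $(i,k)$ is
\[
\phi_{ik}(X)=\frac{\varepsilon}{2}\left[V(\bs_k)\big|_{\sigma_i=-1}-V(\bs_k)\big|_{\sigma_i=+1}\right]+B_i\left[\sigma_i(k-1)+\sigma_i(k+1)\right].
\]
Each of the $NM$ spins is updated at rate one by the heat-bath rule, so that it flips at the rate
\[
w_{ik}(X)=\frac12\left[1-\sigma_i(k)\tanh\phi_{ik}(X)\right].
\]

We use two standard consequences of (\ref{eq:sub}). First, $\pi_M$ satisfies the lattice condition
\begin{equation}\label{eq:lattice}
\pi_M(X\vee Y)\,\pi_M(X\wedge Y)\ge\pi_M(X)\,\pi_M(Y).
\end{equation}
By the FKG inequality \cite{FKG}, increasing functions are therefore positively correlated. Second, $\phi_{ik}$ is an increasing function of $X$. Copies of the dynamics driven by the same clocks and the same uniform random numbers thus preserve their order. We call this the monotone coupling.

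\subsection{The master equation and its relaxation time}

Write $X^{(ik)}$ for $X$ with the spin $(i,k)$ flipped. The law $p_t$ of the path obeys
\begin{equation}\label{eq:master}
\frac{dp_t(X)}{dt}=\sum_{i,k}\left[p_t(X^{(ik)})\,w_{ik}(X^{(ik)})-p_t(X)\,w_{ik}(X)\right].
\end{equation}
Let $P_t$ be the associated semigroup. It is self-adjoint in $L^2(\pi_M)$ and maps increasing functions to increasing functions. Its Dirichlet form is
\begin{equation}\label{eq:dir}
\cE(F)=\sum_{\{X,Y\}}\frac{\pi_M(X)\,\pi_M(Y)}{\pi_M(X)+\pi_M(Y)}\,\big(F(X)-F(Y)\big)^2 ,
\end{equation}
where the sum is over unordered pairs that differ in one spin. We write $p(F)$ for the mean of $F$ under $p$, $\|p-p'\|_{\rm TV}=\max_A|p(A)-p'(A)|$, and $\osc F=\max F-\min F$.

\begin{theorem}\label{th:mix}
Let $V$ be submodular, let (\ref{eq:W}) hold, and let $\varepsilon\le 1/(8NW)$. For $M\ge1$ put
\[
\bar n=N+3\varepsilon MW,\qquad t_*=32\,M^3\,\bar n .
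\]
Then every solution of (\ref{eq:master}) satisfies
\[
\|p_t-\pi_M\|_{\rm TV}\le NM\,2^{-\lfloor t/t_*\rfloor}\qquad(t\ge0).
\]
\end{theorem}

Apart from the condition on $\varepsilon$, the bound is uniform in the graph, the couplings and the fields.

\subsection{From translation of paths to rapid mixing}

The proof lets the path grow by one slice at a time. A new slice can be added at either end. One choice lies above the new equilibrium and the other lies below it. The two choices are translates of each other, and a translation can be carried out by single flips that cross no barrier. This forces both to relax quickly.

In this subsection the hypotheses of Theorem~\ref{th:mix} are in force. In particular $\varepsilon W\le1/8$. The length $\ell$ is at most $M$, and $\pi^0_\ell$ is the measure (\ref{eq:weight}) of length $\ell$ with $V=0$.

\begin{lemma}\label{lem:kinks}
We have $\pi_\ell(n)\le N+3\varepsilon\ell W$. If $\ell\ge8N$, then $Z_\ell\le2Z_{\ell-1}$.
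\end{lemma}

\begin{proof}
Under $\pi_\ell^0$ the $N$ world lines are independent. The line $i$ is specified by its kinks, which occupy an odd number $j$ of $\ell+1$ positions and have weight $\theta_i^j$. Since $\binom{\ell+1}{j}\le(\ell+1)\binom{\ell}{j-1}$,
\[
\pi^0_\ell(e^n)=\prod_i\frac{\sum_{j\ {\rm odd}}\binom{\ell+1}{j}(e\theta_i)^j}{\sum_{j\ {\rm odd}}\binom{\ell+1}{j}\theta_i^j}
\le\prod_i e\,(1+e\theta_i)^\ell\le\exp\Big(N+e\,\varepsilon\ell\sum_i\Gamma_i\Big).
\]
Also $\pi_\ell\le e^{\varepsilon\ell\max V}\pi_\ell^0$. Jensen's inequality $\pi_\ell(n)\le\log\pi_\ell(e^n)$ and (\ref{eq:W}) give the first claim.

For $\ell\ge8N$ it follows that $\pi_\ell(n)\le\ell/2$. Hence there is a $k\in\{0,\dots,\ell\}$ with $\pi_\ell(\bs_k=\bs_{k+1})\ge1/2$. On this event, delete one of the two equal slices that is not a boundary slice. This map into paths of length $\ell-1$ is injective. It does not decrease the weight, because $V\ge0$. Thus $Z_\ell/2\le Z_{\ell-1}$.
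\end{proof}

Let $X$ have the law $\pi_{\ell-1}$. Denote by $U_\ell$ the law of $(\up,X)$ and by $L_\ell$ the law of $(X,\dn)$. By (\ref{eq:weight}),
\begin{equation}\label{eq:UL}
U_\ell=\pi_\ell(\,\cdot\mid\bs_1=\up),\qquad L_\ell=\pi_\ell(\,\cdot\mid\bs_\ell=\dn).
\end{equation}
In the next three lemmas, $\cE$ and $P_t$ refer to paths of length $\ell$.

\begin{lemma}\label{lem:shift}
If $\ell>8N$, every function $F$ satisfies
$\big(U_\ell(F)-L_\ell(F)\big)^2\le5\,\bar n\,\cE(F)$.
\end{lemma}

\begin{proof}
Let $X=(\bs_1,\dots,\bs_{\ell-1})$, with $\bs_0=\up$ and $\bs_\ell=\dn$. For $1\le k\le\ell$ and $0\le i\le N$, let $\boldsymbol z^{k,i}$ be the slice that agrees with $\bs_k$ on the sites $1,\dots,i$ and with $\bs_{k-1}$ on the other sites. Inserting it gives a path of length $\ell$,
\[
X^{k,i}=(\bs_1,\dots,\bs_{k-1},\boldsymbol z^{k,i},\bs_k,\dots,\bs_{\ell-1}).
\]
We have
\[
X^{1,0}=(\up,X),\qquad X^{k,N}=X^{k+1,0},\qquad X^{\ell,N}=(X,\dn).
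\]
The paths $X^{k,i-1}$ and $X^{k,i}$ coincide unless $(i,k-1)$ is a kink of $X$. In that case they differ exactly in the spin $(i,k)$. So $(\up,X)$ is joined to $(X,\dn)$ by $n(X)$ single flips. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\big(U_\ell(F)-L_\ell(F)\big)^2\le\pi_{\ell-1}(n)\sum_X\pi_{\ell-1}(X)\sum_{k=1}^{\ell}\sum_{i=1}^N\big(F(X^{k,i-1})-F(X^{k,i})\big)^2 .
\end{equation}

Each entry of the inserted slice equals one of its two neighbours in imaginary time. The number of kinks on each world line is therefore unchanged, and
\[
q(X^{k,i})=e^{-\varepsilon V(\boldsymbol z^{k,i})}\,q(X)\ge e^{-1/8}q(X).
\]
With Lemma~\ref{lem:kinks}, this shows that $\pi_{\ell-1}(X)\le2e^{1/8}\pi_\ell(X^{k,i})$ for all $k$ and $i$. The coefficient of a pair in (\ref{eq:dir}) is at least half the smaller of its two probabilities. So $\pi_{\ell-1}(X)$ is at most $4e^{1/8}<5$ times the coefficient of the pair $\{X^{k,i-1},X^{k,i}\}$.

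Finally, a pair of distinct paths occurs at most once in (\ref{eq:CS}). Indeed, it determines $(i,k)$ as the place where the two paths differ, and $X$ is recovered by deleting the slice $k$. The triple sum is thus at most $5\cE(F)$, and $\pi_{\ell-1}(n)\le\bar n$.
\end{proof}

\begin{lemma}\label{lem:step}
If $\ell>8N$, the dynamics started from $U_\ell$ or from $L_\ell$ is at time $t$ within $\frac12\sqrt{\bar n/t}$ of $\pi_\ell$ in total variation.
\end{lemma}

\begin{proof}
Norms and inner products are those of $L^2(\pi_\ell)$. Let $u=U_\ell/\pi_\ell$ and $l=L_\ell/\pi_\ell$. By reversibility the densities at time $t$ are $P_tu$ and $P_tl$. Put $G=P_t(u-l)$. The spectral theorem gives $\cE(P_tG)\le\|G\|^2/(2et)$. By Lemma~\ref{lem:shift},
\[
\|G\|^2=\langle u-l,P_tG\rangle=U_\ell(P_tG)-L_\ell(P_tG)\le\Big(\frac{5\bar n}{2et}\Big)^{1/2}\|G\| .
\]
Hence $\|G\|^2\le\bar n/t$.

By (\ref{eq:UL}), $u$ is increasing and $l$ is decreasing. The same is true of $P_tu$ and $P_tl$. The FKG inequality gives $\langle P_tu-1,P_tl-1\rangle\le0$, and so
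\[
\|P_tu-1\|^2+\|P_tl-1\|^2\le\|G\|^2\le\bar n/t .
\]
The total variation distance is at most half the $L^2$ distance of the density from $1$.
\end{proof}

Short paths are handled by comparison with independent world lines. We call the paths $(\up,\dots,\up)$ and $(\dn,\dots,\dn)$ the top and the bottom.

\begin{lemma}\label{lem:base}
If $\ell\le8N$, the dynamics started from the top or from the bottom is at time $13N\ell^3$ within $1/8$ of $\pi_\ell$ in total variation.
\end{lemma}

\begin{proof}
First let $V=0$ and consider one world line. An update can be realized as follows. With probability $(1-\theta_i^2)/(1+\theta_i^2)$ the spin copies one of its two neighbours, chosen at random. Otherwise it takes a fair random value. Couple two copies by using the same choices. The probability $d_k$ that they disagree in the slice $k$ satisfies
\[
\dot d_k\le-d_k+\tfrac12(d_{k-1}+d_{k+1}),\qquad d_0=d_{\ell+1}=0 .
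\]
The spectral gap of the dynamics is therefore at least $1-\cos\frac{\pi}{\ell+1}\ge1/(2\ell^2)$. The same bound holds for $N$ independent lines.

Now restore $V$. The maximum and minimum of $\pi_\ell/\pi_\ell^0$ have ratio at most $e^{\varepsilon\ell W}\le e$. The variance of $F$ is the minimum of $\pi_\ell((F-c)^2)$ over constants $c$. Likewise $\cE(F)$ is the sum, over all spins, of the minimum of $\pi_\ell((F-G)^2)$ over functions $G$ that do not depend on that spin. Comparing both with their values for $\pi^0_\ell$ shows that the gap is at least $1/(2e\ell^2)$.

The top and the bottom have one kink per line, so they have maximal weight under $\pi_\ell^0$. Each therefore has $\pi_\ell$-probability at least $e^{-1}2^{-N\ell}$. The standard $L^2$ bound \cite{LP} gives a distance at most
\[
\tfrac12\,\big(e\,2^{N\ell}\big)^{1/2}\exp\big(-t/(2e\ell^2)\big),
\]
which is below $1/8$ at $t=13N\ell^3$.
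\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
Let $\ell_0=\min(M,8N)$. We define an auxiliary process $Y_t$, started from the top, which runs in stages $\ell=\ell_0,\dots,M$. During the stage $\ell$ only the last $\ell$ slices are updated, and all earlier slices stay equal to $\up$. The active slices then follow exactly the dynamics of length $\ell$. The first stage lasts a time $13N\ell_0^3$, and each later stage lasts $16M^2\bar n$. The total is at most $t_*$, and we prolong the last stage up to $t_*$.

Let $e_\ell$ be the total variation distance between the law of the active slices at the end of the stage $\ell$ and $\pi_\ell$. Lemma~\ref{lem:base} gives $e_{\ell_0}\le1/8$. Releasing one more slice turns the law $\pi_{\ell-1}$ into $U_\ell$. A Markov evolution does not increase total variation distances, so Lemma~\ref{lem:step} gives
\[
e_\ell\le e_{\ell-1}+\frac1{8M}.
\]
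Hence the law of $Y_{t_*}$ is within $1/4$ of $\pi_M$.

Drive the true dynamics from the top with the same clocks and random numbers. It stays below $Y_t$: an inactive spin of $Y_t$ equals $+1$, and updates of active spins preserve the order. For every increasing $F$ we obtain
\[
P_{t_*}F({\rm top})\le\pi_M(F)+\tfrac14\osc F .
\]
Starting from the bottom, releasing slices from the other end and using $L_\ell$, we obtain in the same way
\[
P_{t_*}F({\rm bottom})\ge\pi_M(F)-\tfrac14\osc F .
\]
Since $P_{t_*}F$ is again increasing, $\osc P_{t_*}F\le\frac12\osc F$, and this can be iterated.

Take for $F$ the number of up spins, so that $\osc F=NM$. Under the monotone coupling, the copies started from the top and the bottom differ at time $jt_*$ with probability at most $\osc P_{jt_*}F\le NM2^{-j}$. Every other copy lies between these two, including a stationary one. This proves the theorem.
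\end{proof}

\subsection{From the steady state to the ground state}

We measure cost by the expected number of evaluations of $V$ and of arithmetic operations. Running the dynamics for a time $t$ takes $NMt$ updates on average. Let $\Gamma_{\min}=\min_i\Gamma_i$.

\begin{theorem}\label{th:ground}
Let $V$ be submodular and let (\ref{eq:W}) hold.

{\rm(i)} For $0<\delta\le W$, a classical randomized algorithm returns $E_0$ within $\delta$, with probability at least $9/10$, at a cost polynomial in $N$ and $W/\delta$.

{\rm(ii)} Let $0<\delta<1$, and let a lower bound $0<\Delta_0\le\Delta$ be given. For suitable $\varepsilon$, $M$ and $t$, the middle slice of the dynamics at time $t$ has a law within $\delta$ of $\psi_0(\bs)^2$ in total variation, from any initial path. The cost is polynomial in $N$, $W/\Delta_0$, $1/\delta$ and $\log(W/\Gamma_{\min})$.
\end{theorem}

\begin{proof}
We always take $\varepsilon\le1/(8NW)$. Introduce the transfer matrix
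\[
A=e^{-\varepsilon V/2}\,e^{\varepsilon\sum_i\Gamma_i\sigma_i^x}\,e^{-\varepsilon V/2},
\qquad c=\prod_i\cosh(\varepsilon\Gamma_i).
\]
Expanding the matrix product gives
\begin{equation}\label{eq:amp}
\langle\up|A^{\ell+1}|\dn\rangle=c^{\ell+1}e^{-\varepsilon(V(\up)+V(\dn))/2}\,Z_\ell .
\end{equation}
The matrix $A$ is positive definite and has positive entries. Let $\lambda\le e^{1/8}$ be its largest eigenvalue and $\varphi>0$ the unit eigenvector. Put
\[
\Lambda=\frac14+\sum_i\log\frac1{\theta_i}=O\Big(N\log\frac1{\varepsilon\Gamma_{\min}}\Big).
\]
Every entry of $A$ is at least $e^{-1/8}\prod_i\theta_i\ge\lambda e^{-\Lambda}$. Consequently $\varphi\ge e^{-\Lambda}$ and $A|\dn\rangle\ge\lambda e^{-\Lambda}\varphi$ entrywise. It follows that
\begin{equation}\label{eq:two}
e^{-2\Lambda}\lambda^{\ell+1}\le\langle\up|A^{\ell+1}|\dn\rangle\le\lambda^{\ell+1}.
\end{equation}
The Taylor series of $A$ and $e^{-\varepsilon H}$ in $\varepsilon$ agree through the second order. In both series the $j$-th coefficient has norm at most $W^j/j!$. Hence
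\begin{equation}\label{eq:trot}
\|A-e^{-\varepsilon H}\|\le\kappa:=\tfrac12(\varepsilon W)^3,
\qquad|\log\lambda+\varepsilon E_0|\le(\varepsilon W)^3 ,
\end{equation}
where the second bound uses $e^{-\varepsilon E_0}\ge e^{-1/8}$.

(i) Raising each $\Gamma_i$ to at least $\delta/N$ changes $E_0$ by at most $\delta$ and at most doubles $W$. Up to a rescaling of $\delta$, we may therefore assume $\Gamma_{\min}\ge\delta/N$. For $\ell\ge8N$, Lemma~\ref{lem:kinks} gives
\[
r_\ell:=\pi_\ell(\bs_\ell=\dn)=e^{-\varepsilon V(\dn)}\frac{Z_{\ell-1}}{Z_\ell}\ge0.4 .
\]
Write $Z_{2M}/Z_M$ as a telescoping product and use (\ref{eq:amp})--(\ref{eq:trot}). The result is
\begin{equation}\label{eq:est}
\left|\,E_0-V(\dn)+\frac{\log c}{\varepsilon}-\frac1{\varepsilon M}\sum_{\ell=M+1}^{2M}\log r_\ell\,\right|
\le\frac{2\Lambda}{\varepsilon M}+\varepsilon^2W^3 .
\end{equation}
Take the largest allowed $\varepsilon$ with $\varepsilon^2W^3\le\delta/3$, and the smallest $M\ge\max(8N,6\Lambda/(\varepsilon\delta))$. The right side of (\ref{eq:est}) is then at most $2\delta/3$.

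It suffices to know each $r_\ell$ within $\varepsilon\delta/10$, since this gives $\log r_\ell$ within $\varepsilon\delta/3$. By Theorem~\ref{th:mix} we can sample $\pi_\ell$ within $\varepsilon\delta/20$ at polynomial cost. By Hoeffding's inequality, $O((\varepsilon\delta)^{-2}\log M)$ independent runs for each $\ell$ make all the estimates accurate with probability at least $9/10$.

(ii) Take the largest allowed $\varepsilon$ with $\kappa\le\delta\varepsilon\Delta_0/100$. Since $\varepsilon\Delta_0\le2\varepsilon W\le1/4$, the two largest eigenvalues of $e^{-\varepsilon H}$ differ by at least
\[
e^{-1/8}(1-e^{-\varepsilon\Delta_0})\ge\tfrac34\varepsilon\Delta_0 .
\]
By (\ref{eq:trot}) and Weyl's inequality, all eigenvalues of $A$ other than $\lambda$ lie in $(0,\lambda e^{-\varepsilon\Delta_0/2}]$. Moreover $\|(e^{-\varepsilon H}-\lambda)\varphi\|\le\kappa$. So the component of $\varphi$ orthogonal to $\psi_0$ has norm at most
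\begin{equation}\label{eq:angle}
\frac{\kappa}{\frac34\varepsilon\Delta_0-\kappa}\le\frac{\delta}{50}.
\end{equation}
This norm also bounds $\|\varphi^2-\psi_0^2\|_{\rm TV}$.

Let $M=2m-1$. Under $\pi_M$, the slice $\bs_m$ has a law proportional to $\langle\up|A^m|\bs\rangle\langle\bs|A^m|\dn\rangle$. We can write
\[
A^m|\up\rangle=\lambda^m\varphi(\up)(\varphi+v),\qquad A^m|\dn\rangle=\lambda^m\varphi(\dn)(\varphi+v'),
\]
with $\|v\|,\|v'\|\le\rho:=e^{\Lambda-m\varepsilon\Delta_0/2}$. Take the smallest $m$ with $\rho\le\delta/10$. Then
\[
\sum_{\bs}\big|(\varphi+v)(\varphi+v')-\varphi^2\big|\le3\rho ,
\]
so the law of $\bs_m$ is within $3\delta/10$ of $\varphi^2$. Finally, run the dynamics until the bound of Theorem~\ref{th:mix} is at most $\delta/2$.
\end{proof}

\subsection{On the role of the boundary condition}

The following elementary bottleneck estimate shows that Theorem~\ref{th:mix} fails for periodic paths, even in the infinite-range model.

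\begin{proposition}
Let $V=\frac12JN(1-m^2)$ with $m=N^{-1}\sum_i\sigma_i$, and let $\Gamma_i=\Gamma$. Use $M\ge4$ slices with the periodic boundary condition. Suppose that $\beta=\varepsilon M$ satisfies $\beta J=8$ and $\beta\Gamma\le10^{-3}$. Then the inverse spectral gap of the Glauber dynamics is at least $(\frac12e^{N/4}-1)/(NM)$.
\end{proposition}

\begin{proof}
Let $\pi$ be the stationary measure. The top path has weight $1$, so probabilities are bounded by weights. A path is determined by one slice and its kinks. With $\theta=\tanh(\varepsilon\Gamma)$, this gives $\sum_X(z\theta)^{n(X)}\le2^Ne^{z\beta\Gamma N}$ for $z>0$. Taking $z=e^4$ shows that $\pi(n\ge N/4)\le e^{-N/4}$.

Let $D$ be the event $|\sum_{i,k}\sigma_i(k)|\le1$. On $D\cap\{n<N/4\}$ any two slices differ at fewer than $N/8$ sites. Hence every slice has $|m|\le1/2$, and $\varepsilon\sum_kV(\bs_k)\ge3N$. Taking $z=1$ shows that this event has probability at most $e^{-2N}$. Thus $\pi(D)\le2e^{-N/4}$.

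Let $F$ vanish on $D$ and equal the sign of $\sum_{i,k}\sigma_i(k)$ elsewhere. By symmetry its variance is $1-\pi(D)$. Every flip that changes $F$ starts or ends in $D$, so $\cE(F)\le NM\pi(D)$.
\end{proof}

For $M=33N^2$ these parameters satisfy the hypothesis of Theorem~\ref{th:mix}. The same lattice therefore relaxes in exponential time when it is periodic, and in polynomial time when its ends are opposite. In the second case the slice magnetization runs from $+1$ to $-1$, so it is never static.

\section{Disordered systems: image restoration at zero temperature on any graph}

We now take the restoration problem of \cite{Inoue2001,Inoue2010}, with an arbitrary ferromagnetic prior in place of the infinite-range one. An image $\boldsymbol\xi\in\Omega$ is degraded to
\[
\tau_i=a_0\xi_i+ax_i ,
\]
where $a>0$ and the $x_i$ are independent standard Gaussian variables. The decoder uses
\begin{equation}\label{eq:Himg}
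H=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z-h\sum_i\tau_i\sigma_i^z-\Gamma\sum_i\sigma_i^x,
\qquad J_{ij}\ge0,\quad h,\Gamma>0 .
\end{equation}
Its estimate of the pixel $i$ is $\sgn m_i$, where $m_i=\langle\psi_0|\sigma_i^z|\psi_0\rangle$. We assume nothing about $\boldsymbol\xi$, and the hyper-parameters need not match the source. We take $W=2\sum_{i<j}J_{ij}+2h\sum_i|\tau_i|+N\Gamma$.

The noise itself supplies the gap needed in Theorem~\ref{th:ground}(ii), and it keeps the $m_i$ away from zero.

\begin{lemma}\label{lem:noise}
For every $\boldsymbol\xi$, every $s>0$, every $0<y\le1/2$ and every $i$,
\[
\mathbb P(\Delta<s)\le\frac{2N^{3/2}s}{ha},\qquad\mathbb P(|m_i|\le y)\le\frac{2\Gamma y}{ha}.
\]
\end{lemma}

\begin{proof}
Let $E(\eta)$ be the lowest eigenvalue of $H-\eta\sum_i\sigma_i^z$, and put
\[
D(\eta)=2E(0)-E(\eta)-E(-\eta).
\]
The function $E$ is concave and $N$-Lipschitz, so $D\ge0$. In the appendix we prove that
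\begin{equation}\label{eq:gap}
\Delta\ge\eta-\tfrac12D(\eta)\qquad(\eta>0).
\end{equation}
The component of the noise along $(1,\dots,1)$ adds a uniform field $ha\,g/\sqrt N$, where $g$ is standard Gaussian and independent of the other components. Gaussian integration by parts in $g$ gives
\[
\left|\frac{d^2}{d\eta^2}\,\mathbb E\,E(\eta)\right|=\frac{\sqrt N}{ha}\,\big|\mathbb E[\,g\,E'(\eta)]\big|\le\frac{N^{3/2}}{ha}.
\]
Hence $\mathbb E\,D(\eta)\le\eta^2N^{3/2}/(ha)$. Take $\eta=2s$. By (\ref{eq:gap}), $\Delta<s$ implies $D(\eta)>\eta$, and Markov's inequality gives the first claim.

For the second claim, regard $m_i$ as a function of $b=h\tau_i$, with the other fields fixed. Let $\psi_j$ $(j\ge1)$ be the excited states, with excitation energies $\omega_j>0$, and put $c_j=|\langle\psi_j|\sigma_i^z|\psi_0\rangle|^2$. Perturbation theory, completeness and the identity $\sigma_i^zH\sigma_i^z=H+2\Gamma\sigma_i^x$ give, in turn,
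\[
\frac{dm_i}{db}=2\sum_j\frac{c_j}{\omega_j},\qquad\sum_jc_j=1-m_i^2,\qquad
\sum_jc_j\omega_j=2\Gamma\langle\psi_0|\sigma_i^x|\psi_0\rangle\le2\Gamma .
\]
By the Cauchy--Schwarz inequality, $dm_i/db\ge(1-m_i^2)^2/\Gamma$. So $\{b:|m_i|\le y\}$ is an interval of length at most $32\Gamma y/9$. The density of $b$ is at most $1/(\sqrt{2\pi}\,ha)$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:image}
Consider (\ref{eq:Himg}) with Gaussian noise as above, for any image $\boldsymbol\xi$, and let $0<\delta<1$. Run independent copies of the dynamics (\ref{eq:master}), and take a majority vote over their middle slices at each pixel. With suitable parameters the output equals $(\sgn m_1,\dots,\sgn m_N)$ with probability at least $1-\delta$, over the noise and the dynamics. The cost is polynomial in $N$, $W/(ha)$, $1/\delta$ and $\log(W/\Gamma)$.
\end{theorem}

\begin{proof}
Put
\[
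\Delta_0=\min\Big(W,\frac{\delta ha}{8N^{3/2}}\Big),\qquad y=\min\Big(\frac12,\frac{\delta ha}{8N\Gamma}\Big).
\]
By Lemma~\ref{lem:noise}, with probability at least $1-\delta/2$ we have $\Delta\ge\Delta_0$ and $|m_i|>y$ for all $i$. Fix such data, and apply Theorem~\ref{th:ground}(ii) with accuracy $y/4$. In each copy, the mean of the spin $i$ in the middle slice is within $y/2$ of $m_i$. It therefore has the sign of $m_i$ and modulus at least $y/2$.

With $R$ copies, Hoeffding's inequality bounds the probability of a wrong or tied vote at a given pixel by $e^{-Ry^2/8}$. Take $R=\lceil8y^{-2}\log(2N/\delta)\rceil$ and sum over the pixels. The bound on the cost follows from $N\Gamma\le W$.
\end{proof}

\section{Concluding remarks}

With opposite boundary slices and a small Trotter step, the Glauber dynamics of a transverse-field ferromagnet has no exponentially long-lived metastable state, whatever the graph and the fields. Its ground-state energy can thus be computed classically to inverse polynomial accuracy in polynomial time. No quantum algorithm, quantum annealing included, can have a superpolynomial advantage for that task. The proof bounds the coalescence time of the monotone coupling, so coupling from the past \cite{Propp} also yields exact samples of $\pi_M$ in polynomial expected time.

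The classical limit helps to explain the result. As all $\Gamma_i\to0$ at fixed $M$, each world line keeps a single kink. The action is then, up to a constant and a scaling, the Lov\'asz extension of $V$ evaluated at the positions of the kinks. This extension is convex exactly when $V$ is submodular \cite{Lovasz}. For $\Gamma_i>0$ the world lines oscillate and this description is lost. Lemmas~\ref{lem:shift} and \ref{lem:step} take the place of convexity.

The results have definite limits. We have not optimized the exponents, and the bounds are too large to serve as practical run times. Submodularity is essential to the proof, so spin glasses and Hopfield models in general are not covered. The method addresses zero temperature. It does not give a relative approximation of ${\rm tr}\,e^{-\beta H}$ at general $\beta$, a problem that contains \#BIS in its classical limit \cite{GJ}. Finally, Theorem~\ref{th:image} computes the quantum estimate, and makes no claim that this estimate is Bayes optimal.

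\appendix
\section{Derivation of the gap estimate}

We prove (\ref{eq:gap}) for every Hamiltonian (\ref{eq:H}) with submodular $V$. The idea is that a small gap produces two low-energy states with different magnetizations.

First, $\psi_0$ satisfies the lattice condition (\ref{eq:lattice}) on $\Omega$. Indeed, this condition is preserved under products, limits and summation over some of the variables \cite{KR}. The entries of $A$ satisfy it on $\Omega\times\Omega$. Hence so do $A^m|\up\rangle$ and its normalized limit $\varphi$. By (\ref{eq:angle}) with $\Delta_0=\Delta$, we have $\varphi\to\psi_0$ as $\varepsilon\to0$. In particular the measure $\nu_0=\psi_0^2$ satisfies the FKG inequality.

Next, the operator $-\psi_0^{-1}(H-E_0)\psi_0$ generates a Markov process on $\Omega$ that is reversible for $\nu_0$ and has spectral gap $\Delta$. The spin $i$ flips at the rate $\Gamma_i\psi_0(\bs^{(i)})/\psi_0(\bs)$, where $\bs^{(i)}$ is the flipped configuration. By the lattice condition, upward rates increase and downward rates decrease as functions of the other spins. The semigroup $Q_t$ of this process therefore preserves increasing functions.

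A standard argument for monotone chains \cite{Nacu} now gives an increasing eigenfunction. Increasing functions span all functions on $\Omega$, so some increasing $F$ has a nonzero component in the eigenspace belonging to $\Delta$. Then
\[
G=\lim_{t\to\infty}e^{t\Delta}\big(Q_tF-\nu_0(F)\big)
\]
is increasing and nonzero. It satisfies $\nu_0(G)=0$ and $H(G\psi_0)=(E_0+\Delta)G\psi_0$.

Write $G=G_+-G_-$ for the positive and negative parts, and put $\chi_\pm=G_\pm\psi_0$. Both vectors are nonzero and nonnegative, and their supports are disjoint. The off-diagonal entries of $H$ are nonpositive, so $\langle\chi_+|H|\chi_-\rangle\le0$. Therefore
\[
\langle\chi_\pm|H|\chi_\pm\rangle=(E_0+\Delta)\|\chi_\pm\|^2+\langle\chi_+|H|\chi_-\rangle\le(E_0+\Delta)\|\chi_\pm\|^2 .
\]

Let $\nu_\pm=\chi_\pm^2/\|\chi_\pm\|^2$. With respect to $\nu_0$, the density of $\nu_+$ is increasing and that of $\nu_-$ is decreasing. By the FKG inequality $\nu_+$ stochastically dominates $\nu_0$, which dominates $\nu_-$. There is thus a coupling of $\nu_+$ and $\nu_-$ in which the first configuration lies above the second \cite{LP}. The two configurations are never equal, because the supports are disjoint. With $S=\sum_i\sigma_i$, this gives
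\[
\nu_+(S)-\nu_-(S)\ge2 .
\]
Using $\chi_+$ and $\chi_-$ as trial states, we find
\[
E(\eta)\le E_0+\Delta-\eta\,\nu_+(S),\qquad E(-\eta)\le E_0+\Delta+\eta\,\nu_-(S).
\]
Adding the two inequalities gives $D(\eta)\ge2\eta-2\Delta$, which is (\ref{eq:gap}).

\end{document}
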